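\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A short proof of the central limit theorem for fully convolutional
networks with time series input}
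\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional networks for time series often end by averaging their features
over time. Betken, Micali and Schmidt-Hieber deduced the asymptotic normality
of this average from a central limit theorem for weighted sums of Lipschitz
functions of a short-memory linear process. We give a short, self-contained
proof of that theorem at full strength. It follows Newman's characteristic
function method and consists of one covariance inequality, an average over
shifted block partitions, and a second-order Taylor expansion. It needs no
martingales, no Lindeberg condition and no other central limit theorem.
Two-sided filters and singular limits are covered without extra work.
\end{abstract}

\section{Introduction}

Once a neural network has been trained, the only randomness in its predictions
comes from the data it is given. To judge how much the predictions fluctuate,
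one has to know the law of the output under a random input. Exact formulas are
rarely manageable, so it is natural to look for limit laws.

For time series, the length $n$ of the input provides an asymptotic parameter.
A fully convolutional network (FCN) applies the same Lipschitz map to every
window of the series, and global average pooling (GAP) takes the mean of the
results, see \citet{Wang2017}. If the pooling may also weight the time points,
one is led to the sums
\begin{equation}\label{eq:S}
S_{m,n}:=\sum_{t=1}^n a_{t,m}^{(n)}\Big(f_m(\bX_t)-\E[f_m(\bX_t)]\Big),
\qquad m=1,\ldots,M.
\end{equation}
The main result of \citet[Theorem~1]{BMS} is that these sums are jointly
asymptotically normal if the $f_m$ are Lipschitz and $(\bX_t)$ is a linear
process with summable coefficients and finite variance. Their proof expands
$f_m(\bX_t)$ into martingale differences, truncates and reindexes the
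expansion, and applies a martingale central limit theorem. This requires a
conditional Lindeberg condition and a law of large numbers for the conditional
variances, which in turn rests on a second truncation.

We prove the same theorem by estimating the characteristic function of
\eqref{eq:S} directly. For a centered random variable $U$ with finite
variance, consider
\begin{equation}\label{eq:Delta}
\Delta(U):=\big|\E[e^{iU}]-e^{-\Var(U)/2}\big|.
\end{equation}
The textbook proof of the i.i.d.\ central limit theorem uses two facts:
$\Delta$ is subadditive over independent summands, and
$\Delta(\varepsilon U)=o(\varepsilon^2)$ as $\varepsilon\to0$. Our proof uses
the same two facts for blocks of a fixed length. Subadditivity now holds up to
two covariances, and a single inequality bounds both. The same inequality
gives the limiting variance.

The use of covariance bounds to decouple blocks is due to \citet{Newman1980}.
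Our contribution is an arrangement of his argument in which arbitrary weights
cost only a few lines. Section~\ref{sec:related} gives the sources of the
ingredients and compares the proof with the other known approaches. The
complete proof is in Appendices~\ref{app:main} and~\ref{app:lemma}.

\subsection*{Notation}
Bold letters stand for vectors, and a list of vectors is read as one stacked
column. We write $\|\cdot\|$ for the Euclidean norm and the operator norm it
induces, $\Lip(f)$ for the Lipschitz constant of $f$, and
$\xrightarrow{\mathcal D}$ for convergence in distribution. Normal laws may be
singular. For complex random variables, $\Cov(U,V):=\E[UV]-\E[U]\E[V]$, without
conjugation. For random vectors, $\Cov$ is the cross-covariance matrix.

\section{Asymptotic normality for weighted sums of Lipschitz functions}
\label{sec:main}

We allow two-sided filters and rectangular coefficient matrices. This leaves
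the proof unchanged, and it makes the class of inputs closed under forming the
sliding windows on which a convolutional network acts.

\begin{assumption}\label{ass:linear}
The innovations $(\bZ_t)_{t\in\Z}$ are i.i.d.\ and centered in $\R^p$, with
$\tau^2:=\E[\|\bZ_0\|^2]<\infty$. The $k\times p$ matrices $(A_j)_{j\in\Z}$
satisfy $\sum_{j}\|A_j\|<\infty$, and
\[
\bX_t=\sum_{j\in\Z}A_j\bZ_{t-j},\qquad t\in\Z.
\]
\end{assumption}

The series converges in $L^2$ and defines a strictly stationary process. The
setting of \citet{BMS} is the case $p=k$ and $A_j=0$ for $j<0$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:linear} holds and that
$f_1,\ldots,f_M:\R^k\to\R$ are Lipschitz. Take deterministic real weights
$a_{t,m}^{(n)}$ that vanish for $t\notin\{1,\ldots,n\}$ and satisfy, as
$n\to\infty$,
\begin{gather}
G_{n,m\ell}(h):=\frac1n\sum_{t=1}^n a_{t,m}^{(n)}a_{t+h,\ell}^{(n)}
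\longrightarrow G_{m\ell}(h)\in\R
\quad\text{for all } m,\ell \text{ and all } h\in\Z,
\tag{W1}\label{W1}\\
\max_{t,m}\big|a_{t,m}^{(n)}\big|=o(\sqrt n).
\tag{W2}\label{W2}
\end{gather}
Put $\Gamma_{m\ell}(h):=\Cov(f_m(\bX_1),f_\ell(\bX_{1+h}))$. Then the series
\[
\Sigma_{m\ell}:=\sum_{h\in\Z}G_{m\ell}(h)\,\Gamma_{m\ell}(h)
\]
converge absolutely, and the vector $\bS_n:=(S_{1,n},\ldots,S_{M,n})^\top$ of
the sums \eqref{eq:S} satisfies
\[
\frac1{\sqrt n}\,\bS_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma).
\]
\end{theorem}

The statement in \citet{BMS} writes the covariance in the one-sided form
\[
\widetilde\Sigma_{m\ell}
=G_{m\ell}(0)\Gamma_{m\ell}(0)+2\sum_{h\ge1}G_{m\ell}(h)\Gamma_{m\ell}(h).
\]
Since $G_{m\ell}(-h)=G_{\ell m}(h)$ and
$\Gamma_{m\ell}(-h)=\Gamma_{\ell m}(h)$, we have
$\Sigma=\frac12(\widetilde\Sigma+\widetilde\Sigma^\top)$. The two matrices
therefore define the same quadratic form and the same limiting characteristic
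function, and they are equal whenever $\widetilde\Sigma$ is symmetric. In
general the symmetrization is needed. For example, take scalar innovations of
variance one, $\bX_t=(Z_t,Z_{t-1})^\top$, the two coordinate maps as
$f_1,f_2$, and unit weights. Then $\widetilde\Sigma_{12}=2$ and
$\widetilde\Sigma_{21}=0$.

To see the idea of the proof, cut the time axis into blocks of length $B$. Up
to covariance terms, $\Delta$ of the whole sum is at most the sum of $\Delta$
over the blocks. By stationarity, each block sum is distributed as a small
linear functional of one fixed random vector, so Taylor's formula makes the
blocks negligible. The covariance terms come only from pairs of time points in
different blocks. For a given partition they need not be small, because the
weights may concentrate next to the cuts. They are small on average over the
$B$ shifts of the partition, since a pair at distance $h$ is separated by at
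most $h$ of them.

\section{Fully convolutional networks}\label{sec:fcn}

We next recover the application to networks in \citet[Lemma~2 and
Theorem~3]{BMS}. All network parameters are fixed and do not depend on $n$.

\begin{definition}[FCN with GAP layer]\label{def:fcn}
Given an input $\bx=(\bx_1,\ldots,\bx_n)$ with $\bx_t\in\R^k$, set
$\bH_t^{(0)}:=\bx_t$ for $t\le n$ and $\bH_t^{(0)}:=0$ for $t>n$. For
$\ell=1,\ldots,L$ and $t\ge1$, set
\begin{equation}\label{eq:layer}
\bH_t^{(\ell)}:=R^{(\ell)}\bH_t^{(\ell-1)}
+\sigma\Big(\mathbf b^{(\ell)}
+\sum_{j=0}^{k_\ell-1}W_j^{(\ell)}\bH_{t+j}^{(\ell-1)}\Big)\in\R^{m_\ell}.
\end{equation}
Here $R^{(\ell)}$ is the matrix of the residual connection, the
$W_j^{(\ell)}$ are filter matrices, $\mathbf b^{(\ell)}$ is a bias vector, and
the Lipschitz function $\sigma:\R\to\R$ acts on each coordinate. The pooled
output is $\mathrm{GAP}(\bx):=\frac1n\sum_{t=1}^n\bH_t^{(L)}$.
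\end{definition}

\begin{lemma}\label{lem:window}
Let $K:=1+\sum_{\ell=1}^L(k_\ell-1)$. There is a Lipschitz map
$\bg:\R^{kK}\to\R^{m_L}$, determined by the network alone, such that
$\bH_t^{(L)}=\bg(\bH_t^{(0)},\ldots,\bH_{t+K-1}^{(0)})$ for all $t\ge1$.
\end{lemma}

Apart from the last $K-1$ time points, where the zero padding is visible, the
network thus applies $\bg$ to the windows
$\overline{\bX}_t:=(\bX_t,\ldots,\bX_{t+K-1})$.

\begin{theorem}\label{thm:gap}
Under Assumption~\ref{ass:linear}, the output for the input
$\bX=(\bX_1,\ldots,\bX_n)$ satisfies
\[
\sqrt n\,\big(\mathrm{GAP}(\bX)-\E[\mathrm{GAP}(\bX)]\big)
\xrightarrow{\mathcal D}
\mathcal N\Big(0,\ \sum_{h\in\Z}
\Cov\big(\bg(\overline{\bX}_1),\bg(\overline{\bX}_{1+h})\big)\Big).
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:fcn}.

\section{Pooling with varying weights}\label{sec:wgap}

\citet{BMS} also replace the plain average by a weighted one. We normalize it
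as
\[
\mathrm{WGAP}(\bx):=\frac1n\sum_{t=1}^n a_t^{(n)}\bH_t^{(L)},
\]
so that unit weights give GAP. Suppose that Assumption~\ref{ass:linear} holds
and that the weights satisfy \eqref{W1} and \eqref{W2} for $M=1$, with limits
$G(h)$. Appendix~\ref{app:fcn} shows that
\begin{equation}\label{eq:wgap}
\sqrt n\,\big(\mathrm{WGAP}(\bX)-\E[\mathrm{WGAP}(\bX)]\big)
\xrightarrow{\mathcal D}
\mathcal N\Big(0,\ \sum_{h\in\Z}G(h)
\Cov\big(\bg(\overline{\bX}_1),\bg(\overline{\bX}_{1+h})\big)\Big).
\end{equation}

\section{Related literature}\label{sec:related}

The proof in \citet{BMS} extends the martingale argument of
\citet{Furmanczyk2007} from constant to general weights. Martingale methods
for such weights go back to \citet{Hannan1973}, whose theorem on time series
regression essentially contains Theorem~\ref{thm:main} when $f_1=\cdots=f_M$
and $(G_{m\ell}(0))$ is positive definite, see \citet[Theorem~2.1 and
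Section~4.1]{CaronDede}.

A second approach approximates the summands by $m$-dependent ones.
\citet{EVW2013} carry this out for random fields and weights in $\{0,1\}$. It
requires a moment inequality for weighted sums, an estimate of the
approximation error, and a central limit theorem for $m$-dependent arrays,
such as those of \citet{Orey1958} and \citet{Janson2021}, whose Lindeberg
condition must then be checked.

Both approaches apply to more general processes than ours. Both, however,
reduce the problem to another central limit theorem for dependent variables,
which has a substantial proof of its own. In our proof,
Lemma~\ref{lem:cov} takes the place of the moment inequality, and the
approximation and the second limit theorem are not needed at all. Beyond
elementary calculations we use only dominated convergence, the second-order
expansion of a characteristic function at zero, and L\'evy's continuity
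theorem.

The closest work in method is that of \citet{Newman1980} on associated
variables, where the characteristic function is factorized over blocks of
fixed length up to covariance errors. \citet[Theorems~14 and~15]{ArabOliveira}
run this argument for unweighted sums, taking a covariance inequality for
Lipschitz functions as their hypothesis. Such inequalities are well known, see
\citet{DoukhanLouhichi1999} and \citet{BulinskiSuquet2001}, and we claim no
novelty for Lemma~\ref{lem:cov}. For real variables and functions, its first
step \eqref{eq:indep} is the independent case of the inequality that defines
quasi-association in the latter paper.

\citet{PeligradUtev1997} treat triangular arrays of weights for associated
and for mixing sequences, and in the associated case they adapt the block
boundaries to the weights. Neither association nor mixing follows from
Assumption~\ref{ass:linear}. We avoid the choice of boundaries by averaging
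over shifted partitions, a device familiar from other fields, for instance
from \citet{HochbaumMaass1985}. All blocks then have the same length, which is
why one Taylor expansion handles them simultaneously. Working with $\Delta$
also removes the need to construct independent copies of the blocks or to
identify their limiting variance.

\newpage
\appendix
\begin{center}
{\Large\textbf{Appendix}}
\end{center}

\subsection*{Additional notation}

A complex-valued function $F$ of $n$ vector arguments \emph{has Lipschitz
constants} $u_1,\ldots,u_n\ge0$ if, for all arguments,
\[
|F(\bx_1,\ldots,\bx_n)-F(\by_1,\ldots,\by_n)|\le\sum_{t=1}^n u_t\|\bx_t-\by_t\|.
\]
Dependence at lag $h\in\Z$ is measured by
\[
r(h):=\tau^2\sum_{j\in\Z}\|A_j\|\,\|A_{j+h}\|,
\qquad\text{for which}\qquad
\sum_{h\in\Z}r(h)=\tau^2\Big(\sum_{j\in\Z}\|A_j\|\Big)^2<\infty.
\]
Lemma~\ref{lem:cov} in Appendix~\ref{app:lemma} states that two functions of
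$\bX_1,\ldots,\bX_n$ with Lipschitz constants $(u_t)$ and $(\tilde u_t)$ have
covariance at most $\sum_{s,t}u_s\tilde u_t\,r(t-s)$ in modulus.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

After multiplying all $f_m$ by a common positive constant, we may assume that
$\mathbf f:=(f_1,\ldots,f_M)^\top$ satisfies $\Lip(\mathbf f)\le1$. Fix
$\bm\lambda\in\R^M$. For $t\in\Z$ and $I\subseteq\Z$, and suppressing $n$ in
the notation, put
\[
\bY_t:=\mathbf f(\bX_t)-\E[\mathbf f(\bX_t)],\qquad
\bw_t:=\frac{1}{\sqrt n}\big(\lambda_m a_{t,m}^{(n)}\big)_{m=1}^M,\qquad
c_t:=\|\bw_t\|,\qquad
T_I:=\sum_{t\in I}\bw_t^\top\bY_t.
\]
Then $T:=T_\Z=\bm\lambda^\top\bS_n/\sqrt n$. By \eqref{W1} at $h=0$ and by
\eqref{W2}, there is a constant $C$ independent of $n$ with
\begin{equation}\label{eq:c}
\sum_t c_t^2\le C
\qquad\text{and}\qquad
\max_t c_t\to0 .
\end{equation}
We show that, as $n\to\infty$,
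\begin{itemize}
\item[(i)] the covariance matrix of $\bS_n/\sqrt n$ converges to $\Sigma$,
\item[(ii)] $\Delta(T)\to0$, with $\Delta$ defined in \eqref{eq:Delta}.
\end{itemize}
Together these give $\E[e^{iT}]\to\exp(-\bm\lambda^\top\Sigma\bm\lambda/2)$ for
every $\bm\lambda$, and the theorem follows from L\'evy's continuity theorem.

\paragraph{Proof of (i).}
Grouping the terms by their lag,
\[
\frac1n\Cov(S_{m,n},S_{\ell,n})=\sum_{h\in\Z}G_{n,m\ell}(h)\,\Gamma_{m\ell}(h).
\]
Lemma~\ref{lem:cov} gives $|\Gamma_{m\ell}(h)|\le r(h)$. By the
Cauchy--Schwarz inequality,
$G_{n,m\ell}(h)^2\le G_{n,mm}(0)\,G_{n,\ell\ell}(0)$, which is bounded in $n$.
Hence \eqref{W1} and dominated convergence yield (i), together with the
absolute convergence of the series $\Sigma_{m\ell}$.

\paragraph{Proof of (ii).}
\emph{Step 1: joining two sums.} For centered, square integrable $U$ and $V$,
\begin{align*}
\big|\E[e^{i(U+V)}]-\E[e^{iU}]\,\E[e^{iV}]\big|
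&=|\Cov(e^{iU},e^{iV})|,\\
\big|\E[e^{iU}]\,\E[e^{iV}]-e^{-\Var(U)/2}e^{-\Var(V)/2}\big|
&\le\Delta(U)+\Delta(V),\\
\big|e^{-\Var(U)/2}e^{-\Var(V)/2}-e^{-\Var(U+V)/2}\big|
&\le|\Cov(U,V)|.
\end{align*}
The second line holds because all factors have modulus at most one, and the
third because $x\mapsto e^{-x}$ is $1$-Lipschitz on $[0,\infty)$. As functions
of $\bX_1,\ldots,\bX_n$, both $T_I$ and $e^{iT_I}$ have Lipschitz constants
$c_t\mathbf 1(t\in I)$. Adding the three lines and applying
Lemma~\ref{lem:cov} to the two covariances, we obtain for disjoint
$I,J\subseteq\Z$
\begin{equation}\label{eq:join}
\Delta(T_{I\cup J})\le\Delta(T_I)+\Delta(T_J)
+2\sum_{s\in I,\ t\in J}c_sc_t\,r(t-s).
\end{equation}

\emph{Step 2: averaging over partitions.} Fix an integer $B\ge1$ and partition
$\Z$ into blocks of $B$ consecutive integers. Joining the finitely many blocks
that meet $\{1,\ldots,n\}$ from left to right, \eqref{eq:join} gives
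\[
\Delta(T)\le\sum_{\text{blocks }I}\Delta(T_I)
+2\sum_{\substack{s<t\\ \text{in different blocks}}}c_sc_t\,r(t-s).
\]
There are $B$ such partitions. Each interval $I_t:=\{t+1,\ldots,t+B\}$ is a
block of exactly one of them, and two points at distance $h\ge1$ are separated
by exactly $\min(h,B)$ of them. Moreover, $\sum_sc_sc_{s+h}\le C$ by
\eqref{eq:c} and the Cauchy--Schwarz inequality. Averaging over the partitions
therefore gives
\begin{equation}\label{eq:average}
\Delta(T)\le\frac1B\sum_{t\in\Z}\Delta(T_{I_t})
+2C\sum_{h\ge1}r(h)\min\Big(\frac hB,1\Big).
\end{equation}

\emph{Step 3: Taylor expansion.} By stationarity, $T_{I_t}$ has the same law as
$\bv_t^\top\bY$, where $\bv_t:=(\bw_{t+1},\ldots,\bw_{t+B})$ and
$\bY:=(\bY_1,\ldots,\bY_B)$. The vector $\bY$ is centered and square
integrable, and it depends on neither $t$ nor $n$. As $\bv\to0$ in $\R^{BM}$,
both $\E[e^{i\bv^\top\bY}]$ and $e^{-\Var(\bv^\top\bY)/2}$ equal
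$1-\frac12\Var(\bv^\top\bY)+o(\|\bv\|^2)$, so that
\[
\Delta(\bv^\top\bY)=o(\|\bv\|^2).
\]
By \eqref{eq:c}, we have $\max_t\|\bv_t\|\le\sqrt B\max_tc_t\to0$ and
$\frac1B\sum_t\|\bv_t\|^2=\sum_tc_t^2\le C$. The first term on the right of
\eqref{eq:average} thus tends to zero as $n\to\infty$, for each fixed $B$. The
second term does not depend on $n$, and it tends to zero as $B\to\infty$ by
dominated convergence. This proves (ii). \qed

\section{A covariance lemma}\label{app:lemma}

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{ass:linear}, let $F$ and $\tilde F$ have Lipschitz
constants $u_1,\ldots,u_n$ and $\tilde u_1,\ldots,\tilde u_n$. Then
\[
\big|\Cov\big(F(\bX_1,\ldots,\bX_n),\tilde F(\bX_1,\ldots,\bX_n)\big)\big|
\le\sum_{s,t=1}^n u_s\tilde u_t\,r(t-s).
\]
\end{lemma}

\begin{proof}
We first show by induction on $N$ that functions $\varphi,\tilde\varphi$ of
$\bZ_1,\ldots,\bZ_N$ with Lipschitz constants $(\alpha_q)$ and
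$(\tilde\alpha_q)$ satisfy
\begin{equation}\label{eq:indep}
|\Cov(\varphi,\tilde\varphi)|\le\tau^2\sum_{q}\alpha_q\tilde\alpha_q .
\end{equation}
For $N=1$, this follows from $\E[\|\bZ_1-\bZ_0\|^2]=2\tau^2$ and
\[
\Cov(\varphi,\tilde\varphi)
=\tfrac12\,\E\big[(\varphi(\bZ_1)-\varphi(\bZ_0))
(\tilde\varphi(\bZ_1)-\tilde\varphi(\bZ_0))\big].
\]
For $N>1$, write
\[
\Cov(\varphi,\tilde\varphi)
=\E\big[\Cov(\varphi,\tilde\varphi\mid\bZ_N)\big]
+\Cov\big(\E[\varphi\mid\bZ_N],\E[\tilde\varphi\mid\bZ_N]\big).
\]
By independence, conditioning on $\bZ_N$ just fixes the last argument. The
induction hypothesis therefore bounds the modulus of the first term by
$\tau^2\sum_{q<N}\alpha_q\tilde\alpha_q$. Integrating out
$\bZ_1,\ldots,\bZ_{N-1}$ preserves the Lipschitz constant in the last
argument, so the case $N=1$ bounds the modulus of the second term by
$\tau^2\alpha_N\tilde\alpha_N$. This proves \eqref{eq:indep}.

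Now replace each $\bX_t$ by the partial sum $\sum_{|q|\le N}A_{t-q}\bZ_q$. Then
$F$ and $\tilde F$ become functions of $(\bZ_q)_{|q|\le N}$ with Lipschitz
constants $\alpha_q=\sum_su_s\|A_{s-q}\|$ and
$\tilde\alpha_q=\sum_t\tilde u_t\|A_{t-q}\|$. By \eqref{eq:indep}, their
covariance has modulus at most
\[
\tau^2\sum_{q\in\Z}\alpha_q\tilde\alpha_q=\sum_{s,t=1}^n u_s\tilde u_t\,r(t-s).
\]
As $N\to\infty$, the partial sums converge in $L^2$, and hence so do their
images under $F$ and $\tilde F$. The bound passes to the limit.
\end{proof}

\section{Proofs for Sections~\ref{sec:fcn} and~\ref{sec:wgap}}\label{app:fcn}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
By \eqref{eq:layer}, $\bH_t^{(\ell)}$ is a fixed Lipschitz function of
$\bH_t^{(\ell-1)},\ldots,\bH_{t+k_\ell-1}^{(\ell-1)}$. Compositions of
Lipschitz maps are Lipschitz, and layer $\ell$ lengthens the input window by
$k_\ell-1$.
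\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap} and of \eqref{eq:wgap}]
Unit weights satisfy \eqref{W2}, and they satisfy \eqref{W1} with $G(h)=1$ for
all $h$. It is therefore enough to prove \eqref{eq:wgap}.

Let $\overline A_j$ be the matrix obtained by stacking
$A_j,\ldots,A_{j+K-1}$ vertically. Then
$\overline{\bX}_t=\sum_{j\in\Z}\overline A_j\bZ_{t-j}$ and
$\sum_j\|\overline A_j\|\le K\sum_j\|A_j\|$, so $(\overline{\bX}_t)$ satisfies
Assumption~\ref{ass:linear}. We apply Theorem~\ref{thm:main} to the components
of $\bg$, with $a_{t,m}^{(n)}=a_t^{(n)}$ for all $m$. It shows that
\[
\frac1{\sqrt n}\sum_{t=1}^n a_t^{(n)}
\big(\bg(\overline{\bX}_t)-\E[\bg(\overline{\bX}_t)]\big)
\]
converges to the normal law in \eqref{eq:wgap}.

By Lemma~\ref{lem:window}, $\bH_t^{(L)}=\bg(\overline{\bX}_t)$ for
$t\le n-K+1$. For the at most $K-1$ remaining indices, the padding replaces
some coordinates of $\overline{\bX}_t$ by zero, so
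$\|\bH_t^{(L)}-\bg(\overline{\bX}_t)\|\le\Lip(\bg)\|\overline{\bX}_t\|$. The
difference between the last display and the left-hand side of \eqref{eq:wgap}
thus has expected norm at most
\[
2(K-1)\Lip(\bg)\,\E\big[\|\overline{\bX}_1\|\big]\,
\frac{\max_t|a_t^{(n)}|}{\sqrt n},
\]
which tends to zero by \eqref{W2}. Slutsky's lemma completes the proof.
\end{proof}

\end{document}
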